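# Stabilization under shared communication with message losses: Exact limitations of protocols with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear MIMO plant whose sensors and actuators exchange scalar messages with a remote controller over one channel with independent losses. Access is decided by a protocol with $S$ states, driven by a clock and by acknowledgements. When the encoders, the controller and the decoders are linear systems switched by this protocol, we find in closed form, for every $S$, the critical transmission rate for stochastic stabilization. It is proportional to $1/S$ until it reaches a floor that no controller-run protocol or coding can improve. For actuators with a common loss probability, we also give the exact condition when the encoders and the controller are unrestricted.

## 1 Introduction

We study a linear plant whose sensors and actuators reach a remote controller through a single unreliable channel. The channel is available for a fraction $r$ of the time. At each available instant it carries one real number, either from one sensor or to one actuator. The message may be lost, and the outcome is acknowledged.

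Ishii [1] examined this setup when the order of transmissions is a fixed periodic pattern. For an SISO plant and a link used at evenly spaced instants with rate $t$, the critical loss probability obtained there is $M^{-2/t}$, where $M$ is the product of the moduli of the unstable poles. For general MIMO plants, a necessary bound is given. It is also shown that a class of linear decoders at the actuator does not raise the critical value.

A fixed pattern ignores the acknowledgements when deciding what to send next. We ask how much of the limitation is due to this. We let the decision be made by a protocol with $S$ states, updated from the clock and the acknowledgements but not from signal values. Fixed patterns are the case $S=1$. The encoders, the controller and the decoders may be linear systems of any order, with matrices switched by the protocol.

Our main result is that a controllable and observable plant can be stabilized by such a scheme if and only if
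$$
r>\max\Big\{\max_\nu f_\nu,\ \frac1S\sum_\nu f_\nu\Big\}.
$$
Each unstable pole $\lambda$ contributes two *loads* of the form $f_\nu=2\log|\lambda|/\log(1/a)$. For a simple pole, $a$ is the loss probability of the best sensor that observes it, or of the best actuator that controls it. Thus each bit of protocol memory halves the required rate until the largest load is reached. We show that this floor remains for arbitrary coding and arbitrary protocols run by the controller. For actuators with a common loss probability, we also solve the problem in which only the protocol and the decoders are restricted.

The approach has two parts. Necessity rests on a determinant bound, which shows that each protocol state is worth at most one input direction, whatever the order of the linear systems. For sufficiency, we show that the $S$ states can be used like $S$ parallel machines. The formula above is in fact McNaughton's completion time for preemptive scheduling [2].

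Earlier exact conditions concern mainly the two ends of this tradeoff. Without protocol memory, the bound $M^{-2}$ is due to Elia [3]. Multi-input versions based on resource allocation, linear coding or schedule design appear in [4, 5, 6]. With no limit on memory, conditions involving only the most unstable pole are known for a half-duplex controller [7] and for remote estimation of decoupled plants [8]. There, a message carries a whole vector.

The closest work is that of Xu, Mo and Xie [9]. They showed, for one power-constrained lossy link, that switching among the modes upon successful receptions outperforms fixed time division. Our construction uses this idea. The tradeoff between performance and the number of gains in a jump estimator is studied through design procedures in [10]. To our knowledge, the limit for a given number of protocol states has not been determined before.

Section 2 gives two lemmas on switched systems, and Section 3 formulates the problem. The main results are in Section 4. Section 5 contains a numerical example and Section 6 concludes. The determinant bound is proved in the Appendix.

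## 2 Systems with switchings driven by losses

Let $\mathcal Q:=\{1,\dots,S\}$. Consider processes $q_k\in\mathcal Q$ and $\theta_k\in\{0,1\}$ with $q_0=1$ and
$$
\operatorname{Prob}\{\theta_k=0\mid\theta_0,\dots,\theta_{k-1}\}=a_{k,q_k},\qquad q_{k+1}=\delta_k(q_k,\theta_k).\tag{1}
$$
The numbers $a_{k,q}\in(0,1]$ and the maps $\delta_k$ are deterministic. We call a finite-dimensional linear system *jump linear* if its matrices at time $k$ are functions of $(k,q_k,\theta_k)$. The dependence on $k$ is arbitrary.

We are interested in jump linear systems of the form
$$
z_{k+1}=\begin{bmatrix}\bar A&*\\0&*\end{bmatrix}z_k+\theta_k h_{k,q_k}v_k,\qquad z_k=\begin{bmatrix}\bar x_k\\ \eta_k\end{bmatrix}.\tag{2}
$$
Here $\bar A\in\mathbb R^{d\times d}$, $d\ge1$, is constant and nonsingular, and the starred blocks are arbitrary. The input $v_k$ is scalar. It is *admissible* if each $v_k$ is a function of $\theta_0,\dots,\theta_{k-1}$. Let $\Gamma_k\subset\mathcal Q$ be sets such that $h_{k,q}=0$ for $q\notin\Gamma_k$. Sums and maxima over the empty set are zero.

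**Lemma 1.** Suppose that for every $\bar x_0$, with $\eta_0=0$, some admissible input yields $E|\bar x_k|^2\to0$. Then, for all sufficiently large $T$,
$$
2T\log|\det\bar A|<\sum_{k=0}^{T-1}\min\Big\{\sum_{q\in\Gamma_k}\log\frac1{a_{k,q}},\ \ d\max_{q\in\Gamma_k}\log\frac1{a_{k,q}}\Big\}.\tag{3}
$$

The proof is given in the Appendix. Note that the bound depends neither on the maps $\delta_k$ nor on the dynamics of $\eta$.

The second lemma is a standard stability test.

**Lemma 2.** Let $W_0,W_1,\dots$ be i.i.d. random matrices that take finitely many values and are block upper triangular for a fixed partition. If every diagonal block satisfies $E\|W_0^{ii}\|^2<1$, then $E|z_\ell|^2\to0$ exponentially for $z_{\ell+1}=W_\ell z_\ell$.

*Proof.* Let $m_\ell^i:=(E|z_\ell^i|^2)^{1/2}$. Independence and Minkowski's inequality give
$$
m^i_{\ell+1}\le\sum_j(E\|W_0^{ij}\|^2)^{1/2}m_\ell^j .
$$
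The coefficient matrix is nonnegative and triangular, and its diagonal entries are less than one. ∎

## 3 Remote control system and its stabilization

The plant is
$$
x_{k+1}=Ax_k+\sum_{j=1}^m b_ju_{j,k},\qquad y_{i,k}=c_ix_k,\quad i=1,\dots,p,\tag{4}
$$
where $x_k\in\mathbb R^n$ and each $u_{j,k}$ and $y_{i,k}$ is scalar. As in [1], it is controllable and observable and has an eigenvalue of modulus larger than one.

The channel is available at a periodic set of instants with density $r\in(0,1]$, which we call the *transmission rate*. A message from sensor $i$ is lost with probability $\alpha_i\in(0,1)$, and a message to actuator $j$ with probability $\beta_j\in(0,1)$, independently of the past. We number the nodes so that
$$
\alpha_1\le\dots\le\alpha_p,\qquad \beta_1\le\dots\le\beta_m .
$$

An *$S$-state protocol* consists of transition maps $\delta_k$ and a rule assigning to each pair $(k,q)$ one sensor, one actuator, or no node. No node is assigned when the channel is unavailable. At time $k$, the node assigned to $(k,q_k)$ uses the channel, and $\theta_k=1$ means delivery. This defines a process (1), in which $a_{k,q}$ is the loss probability of the assigned node, or $1$ if there is none. The switching patterns of [1] are periodic protocols with $S=1$.

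A *jump linear scheme* consists of such a protocol and the following jump linear systems, of any orders:

- An encoder at each sensor $i$, whose input is $y_{i,k}$ and whose output is the scalar message sent when that sensor is selected.
- A controller, whose input is the delivered sensor message and whose output is the scalar message sent when an actuator is selected.
- A decoder at each actuator $j$, whose input is the message delivered to that actuator and whose output is $u_{j,k}$.

A message input is zero when nothing is delivered. A message is formed before its fate is known, so it does not depend on $\theta_k$. We allow all components to know $q_k$ and $\theta_k$, which strengthens the necessity results. In our constructions, a sensor or actuator needs only the clock and, when it is selected, the value of $q_k$. The controllers and decoders of [1] belong to this class.

The closed-loop system is *stochastically stable* if its state $z_k$ satisfies $E\sum_k|z_k|^2<\infty$ for every $z_0$. When nonlinear components are allowed in Sections 4.2 and 4.3, we require $E\sum_k|x_k|^2<\infty$ for every $x_0$. In that case the other components have fixed initial values, which are zero for linear decoders.

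We next define the loads. Let $\mathcal R_j$ be the controllable subspace of $(A,[b_1\cdots b_j])$, and let $\mathcal N_i$ be the unobservable subspace for the outputs $1,\dots,i$. Then
$$
\{0\}=\mathcal R_0\subset\dots\subset\mathcal R_m=\mathbb R^n,\qquad \mathbb R^n=\mathcal N_0\supset\dots\supset\mathcal N_p=\{0\}.
$$
Assign to actuator $j$ the eigenvalues of the map induced by $A$ on $\mathcal R_j/\mathcal R_{j-1}$. Assign to sensor $i$ those on $\mathcal N_{i-1}/\mathcal N_i$. Counting algebraic multiplicities, this gives $2n$ pairs of an eigenvalue $\lambda_\nu$ and a node. With $a_\nu$ the loss probability of that node, the *loads* are
$$
f_\nu:=\frac{2\log^+|\lambda_\nu|}{\log(1/a_\nu)},\qquad \nu=1,\dots,2n,\tag{5}
$$
where $\log^+t:=\log\max\{t,1\}$.

## 4 Limitations in rate, memory and loss probabilities

We treat three configurations, with successively fewer restrictions.

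### 4.1 Remote control with a jump linear scheme

**Theorem 1.** For the plant (4), there exists a jump linear scheme with an $S$-state protocol that makes the closed-loop system stochastically stable if and only if
$$
r>r^*(S):=\max\Big\{\max_\nu f_\nu,\ \frac1S\sum_{\nu=1}^{2n}f_\nu\Big\}.\tag{6}
$$
When (6) holds, the scheme can be chosen periodic in time.

We first show how Lemma 1 applies on each side of the plant.

**Lemma 3.** Consider an $S$-state protocol and jump linear decoders with zero initial states. Suppose that $E|x_k|^2\to0$ for every $x_0$. Let $\mathcal V$ be an $A$-invariant subspace. Then (3) holds for all large $T$ in each of the following cases, provided that $\bar A$ is nonsingular and of positive dimension.

(a) $\mathcal V\supset\mathcal R_{j-1}$, $\bar A$ is the map induced on $\mathbb R^n/\mathcal V$, and $\Gamma_k$ is the set of states that select one of the actuators $j,\dots,m$ at time $k$. The encoders and the controller may be arbitrary causal maps.

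(b) $\mathcal V\subset\mathcal N_{i-1}$, $\bar A=A|_{\mathcal V}$, and $\Gamma_k$ is the set of states that select one of the sensors $i,\dots,p$ at time $k$. The encoders and the controller are jump linear with zero initial states.

*Proof.* For fixed $x_0$, the message at time $k$ is a function of $\theta_0,\dots,\theta_{k-1}$. Hence the messages form an admissible input.

In case (a), let $\bar x$ be the class of $x$ modulo $\mathcal V$, and let $\eta$ collect the states of decoders $j,\dots,m$. The other actuators do not affect $\bar x$. With the messages to actuators $j,\dots,m$ as input, this system has the form (2).

In case (b), remove encoders $i,\dots,p$ from the loop and regard their messages as the input. Suppose that this input is zero, that $x\in\mathcal V$, and that all other remaining states are zero. Then sensors $1,\dots,i-1$ measure zero. By linearity, the other states stay at zero and $x$ moves to $Ax$. Thus $\mathcal V\times\{0\}$ is invariant, and any choice of complementary coordinates gives the form (2). We choose them so that $\bar x$ is a projection of $x$ onto $\mathcal V$.

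In both cases $E|\bar x_k|^2\to0$, and Lemma 1 applies. ∎

*Proof of Theorem 1 (necessity).* We apply Lemma 3 finitely many times. Fix one $T$ that is large enough for all applications and is a multiple of the period of the channel. There are $rT$ available instants before $T$.

Consider a positive load $f_\nu$ of actuator $j$. Choose $\mathcal V\supset\mathcal R_{j-1}$ so that the quotient is nonzero and has only eigenvalues of modulus $|\lambda_\nu|$. The second term of the minimum in (3) gives
$$
2Td\log|\lambda_\nu|<rTd\log(1/\beta_j),
$$
that is, $f_\nu<r$. The same holds for sensor loads by case (b).

Next, let $Tt_j$ be the number of pairs $(k,q)$ with $k<T$ that select actuator $j$. Let $F_j$ be the sum of the loads of this actuator, and put
$$
w_j:=\log\frac1{\beta_j},\qquad \Delta_j:=\sum_{l\ge j}w_l(t_l-F_l).
$$
Choose $\mathcal V\supset\mathcal R_{j-1}$ so that the quotient carries exactly the eigenvalues of modulus larger than one on $\mathbb R^n/\mathcal R_{j-1}$. Then $2\log|\det\bar A|=\sum_{l\ge j}w_lF_l$, and the first term of the minimum in (3) gives $\Delta_j>0$. If there is no such eigenvalue, $\Delta_j\ge0$ holds trivially. Since $A$ is unstable, $\Delta_1>0$. As $w_j$ is nonincreasing, summation by parts yields
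$$
\sum_j(t_j-F_j)=\frac{\Delta_1}{w_1}+\sum_{j\ge2}\Big(\frac1{w_j}-\frac1{w_{j-1}}\Big)\Delta_j>0.\tag{7}
$$

For the sensors, take $\mathcal V$ to be the spectral subspace of $A|_{\mathcal N_{i-1}}$ for the eigenvalues of modulus larger than one. Case (b) then gives the analogue of (7). At most $SrT$ pairs $(k,q)$ select a node, so adding the two inequalities gives $\sum_\nu f_\nu<Sr$. ∎

*Proof of Theorem 1 (sufficiency).* The construction has four steps.

*Step 1: Tasks.* We use Wonham's decomposition, as is done for resource allocation in [4]. Let $\mathcal C_j$ be the controllable subspace of $(A,b_j)$. Since $\mathcal R_j=\mathcal R_{j-1}+\mathcal C_j$, a real Schur basis of $\mathcal R_j/\mathcal R_{j-1}$ can be represented by vectors in $\mathcal C_j$. Taken over all $j$, these vectors are the columns of a nonsingular matrix $G$. The matrix $G^{-1}AG$ is block upper triangular. Each diagonal block is either a real eigenvalue or a $2\times2$ block with a nonreal conjugate pair of eigenvalues.

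The dual construction gives a nonsingular matrix $H$ whose rows for sensor $i$ lie in the span of $c_i,c_iA,\dots,c_iA^{n-1}$. After reversing the order of the rows, $HAH^{-1}$ has the same triangular form.

The rows of $H$ and the columns of $G$ correspond to the $2n$ indices $\nu$ in (5). We call them sensing and actuation *tasks*, respectively. Each task will consist of delivering one number.

*Step 2: Protocol.* For an integer $K$, let $K_\nu:=\lfloor Kf_\nu/r\rfloor+1$. By (6), we can fix $K$ so large that
$$
Kf_\nu/r<K_\nu\le K,\qquad \sum_\nu K_\nu\le SK.\tag{8}
$$
We distribute the tasks over $K$ *phases* by the wrap-around rule of [2]. Form a list in which task $\nu$ appears $K_\nu$ times consecutively, and put the $l$th entry in phase $l \bmod K$. Then task $\nu$ appears in $K_\nu$ distinct phases, and no phase has more than $S$ tasks.

Divide time into frames of length $N$, a large multiple of the period of the channel. Nothing is sent in the first $n$ or the last $n$ steps of a frame. In between, each phase receives
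$$
L:=\lfloor(rN-2n)/K\rfloor
$$
consecutive available instants. Any remaining instants are unused.

Within a phase, order its tasks by nondecreasing loss probability. The protocol starts in state $1$, and in state $q$ it transmits the $q$th task. It moves to $q+1$ upon delivery if there is a next task, and otherwise stays in $q$. At the end of the phase it returns to state $1$. Thus $S$ states suffice, and the outcomes of different phases are independent.

Suppose that task $\nu$ is in position $q$ of a phase and is not delivered in that phase. Then the phase contains fewer than $q$ deliveries, and every attempt in it has loss probability at most $a_\nu$. There are at most $(L+1)^S$ such loss sequences. Hence
$$
\operatorname{Prob}\{\nu\text{ is not delivered in this phase}\}\le(L+1)^Sa_\nu^{L-S}.\tag{9}
$$
To exponential order, every task of the phase is therefore served as well as if it had the channel to itself.

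Let $\pi_\nu$ be the probability that task $\nu$ is never delivered in a frame. By (8) and (9),
$$
\limsup_{N\to\infty}\frac1N\log\pi_\nu\le-\frac{rK_\nu}{K}\log\frac1{a_\nu}<-2\log^+|\lambda_\nu|.\tag{10}
$$

*Step 3: Linear components.* Let $X$ be the plant state at the start of a frame. The controller holds an estimate $\hat X$ of it throughout the frame. The plant input is zero except in the last $n$ steps.

Sensor $i$ stores its first $n$ measurements $c_iA^lX$. From them it computes its entries of $HX$, which are the numbers sent in its tasks. The numbers sent in the actuation tasks are the entries of $G^{-1}\hat X$.

Let $G_\nu$ be a column of $G$ belonging to actuator $j$. Since $A^NG_\nu\in\mathcal C_j$, some input sequence of actuator $j$ over the last $n$ steps contributes $-A^NG_\nu$ to the state at the end of the frame. The decoder multiplies this sequence by the number received for task $\nu$, or by zero if none was received. It applies the sum of these sequences over its tasks.

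Let $D_s$ and $D_a$ be the diagonal matrices whose entries are $1$ for undelivered sensing and actuation tasks, respectively, and $0$ for delivered ones. The state at the start of the next frame is
$$
X^+=A^N\big[X-G(I-D_a)G^{-1}\hat X\big].
$$
The controller sets
$$
\hat X^+=A^N\big[\hat X+H^{-1}(I-D_s)H(X-\hat X)-G(I-D_a)G^{-1}\hat X\big].\tag{11}
$$

These operations need no discrete memory beyond $q_k$. The controller keeps one real register for every task, and each decoder keeps one for each of its own tasks. All registers are cleared in the first step of a frame.

When a sensing task is delivered, the controller overwrites its register with the message minus the corresponding entry of $H\hat X$. When an actuation task is delivered, the controller and the decoder both overwrite their registers with the message. The controller thus ends the frame holding $(I-D_s)H(X-\hat X)$ and $(I-D_a)G^{-1}\hat X$. Every update is linear, with matrices determined by $(k\bmod N,q_k,\theta_k)$.

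*Step 4: Stability.* With $e:=X-\hat X$, we obtain
$$
\begin{aligned}
X^+&=A^NGD_aG^{-1}X+A^NG(I-D_a)G^{-1}e,\\
e^+&=A^NH^{-1}D_sHe .
\end{aligned}\tag{12}
$$
In the coordinates $(G^{-1}X,He)$, this recursion has i.i.d. block upper triangular matrices. Each diagonal block is $\Lambda^ND$, where $\Lambda$ is one of the diagonal blocks of Step 1 and $D$ is the matching block of $D_a$ or $D_s$. There is a constant $\kappa$, independent of $N$, such that
$$
E\|\Lambda^ND\|^2\le\kappa\sum_\nu|\lambda_\nu|^{2N}\pi_\nu ,
$$
where the sum runs over the one or two tasks of the block. By (10), this is less than one for large $N$.

Fix such an $N$. By Lemma 2, $(X,e)$ decays exponentially in mean square over the frames. All signals and register values produced during a frame are bounded by a constant times $|X|+|e|$. Hence the closed-loop system is stochastically stable. ∎

We make three remarks on this theorem.

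First, if $r>\max_\nu f_\nu$, the least number of protocol states needed for stabilization is exactly
$$
S_{\min}=\Big\lfloor\frac1r\sum_\nu f_\nu\Big\rfloor+1 .
$$
This is at most twice the number of unstable poles. Increasing the orders of the linear components cannot replace a missing state.

Second, if all nodes have the same loss probability $\alpha$, then (6) becomes
$$
\alpha<\min\big\{\rho(A)^{-2/r},\ M^{-4/(Sr)}\big\},\tag{13}
$$
where $\rho(A)$ is the spectral radius. The two familiar types of bound, one in $M$ and one in $\rho(A)$, are the two ends of one formula.

Third, the theorem explains the role of decoders. For an SISO plant and $S=1$, inequality (7) and its sensor analogue are the bounds of [1]. They are thus necessary for every switching pattern and for all jump linear encoders and decoders. Protocol memory alone does not remove the actuator bound either: with one actuator and no decoder, $\beta_1^rM^2<1$ is necessary for every $S$ (see the end of the Appendix). Decoders and protocol memory together do remove it.

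### 4.2 Remote control with an unrestricted controller

The controller may have far more computing power than the nodes and the access mechanism. For example, it may use gains that depend on the entire loss history, as the Kalman filter does [11].

We therefore keep the $S$-state protocol and the jump linear decoders, and drop the restrictions on the other components. A sensor message may be any real function of that sensor's measurements so far and of the past losses. A controller message may be any real function of the messages received and of the past losses.

In this subsection, the actuators have a common loss probability $\beta$, as in [1]. Denote their loads by $g_1\ge\dots\ge g_n$. For a set $U$ of sensors and $\phi\in\mathbb C^n$, define
$$
w(U,\phi):=\max\{\log(1/\alpha_i):\ i\in U,\ c_i\phi\ne0\}.
$$

**Theorem 2.** Suppose that $\beta_1=\dots=\beta_m=\beta$. The plant (4) can be stochastically stabilized with an $S$-state protocol, jump linear decoders, and unrestricted encoders and controller if and only if there is a random set $U$ of sensors, with $|U|\le S$, such that
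$$
2\log|\lambda|<r\,E\,w(U,\phi)\quad\text{whenever }A\phi=\lambda\phi,\ \phi\neq0,\ |\lambda|\ge1,\tag{14}
$$
$$
g_1+\dots+g_d<r\,E\min\{d,\,S-|U|\},\qquad d=1,\dots,n.\tag{15}
$$
When these conditions hold, jump linear encoders suffice.

Condition (14) depends on $\phi$ only through the set $\{i:c_i\phi\ne0\}$. Hence (14) and (15) are finitely many linear inequalities in the distribution of $U$.

*Proof (necessity).* Let $U_k$ be the set of sensors selected by at least one state at time $k$. Take $(\lambda,\phi)$ as in (14), and a nonzero $x_0$ in the real span of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$. Then $|A^kx_0|\ge\kappa|\lambda|^k$ for some $\kappa>0$.

Run the system from $x_0$ and from $0$ with the same losses. Consider the event that no message from a sensor with $c_i\phi\ne0$ is delivered before time $T$. Its probability is at least $\exp(-\sum_{k<T}w(U_k,\phi))$. On this event, by induction on time, the controller receives the same messages in both runs and the plant inputs agree. The two states at time $T$ therefore differ by $A^Tx_0$. Since both tend to zero in mean square,
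$$
2T\log|\lambda|<\sum_{k<T}w(U_k,\phi)\tag{16}
$$
for all large $T$.

Next, order the eigenvalues of $A$ by nonincreasing modulus, with conjugate pairs adjacent. Let $n_u$ of them have modulus larger than one. Suppose that $d\le n_u$ does not split a pair. The real Schur form gives an invariant subspace whose quotient carries the first $d$ eigenvalues. At an available instant $k$, at most $S-|U_k|$ states select actuators. Lemma 3(a) with $j=1$ thus gives, for large $T$,
$$
T(g_1+\dots+g_d)<\sum_{k<T\text{ available}}\min\{d,S-|U_k|\}.\tag{17}
$$

Suppose that $d$ splits a pair. Then the left side of (17) is the average of its values at $d-1$ and $d+1$. The right side is concave in $d$, and both sides vanish at $d=0$. Hence (17) holds in this case too. For $d>n_u$, the left side is constant and the right side is nondecreasing.

Choose one large $T$ that is a multiple of the period of the channel. Let $U:=U_k$ with $k$ uniform over the $rT$ available instants before $T$. Then (16) and (17) are (14) and (15). ∎

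*Proof (sufficiency).* The inequalities are strict and finite in number, so we may assume that the distribution of $U$ is rational. Let $K$ be a large multiple of its denominators. Choose sets $U^1,\dots,U^K$, one for each phase, with this empirical distribution.

We keep the actuation tasks of Theorem 1 and put $K_l:=\lfloor Kg_l/r\rfloor+1$. For large $K$, (15) implies
$$
K_1+\dots+K_d\le\sum_{\tau=1}^K\min\{d,S-|U^\tau|\},\qquad d=1,\dots,n .
$$
By the Gale–Ryser theorem [12], these inequalities for nonincreasing $K_l$ guarantee a zero-one matrix with row sums $K_l$ and column sums at most $S-|U^\tau|$. We can therefore place actuation task $l$ in $K_l$ distinct phases, with at most $S-|U^\tau|$ such tasks in phase $\tau$.

In phase $\tau$, each sensor $i\in U^\tau$ has the task of sending
$$
\sum_{l=0}^{n-1}\tau^l\,c_iA^lX .
$$
This is a Vandermonde erasure code; linear coding of measurements over lossy links is used in [13]. Each phase has at most $S$ tasks and is run as in Step 2 above, so (9) holds.

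Let $J$ be the set of sensors whose messages are delivered in at least $n$ phases of the frame. For $i\in J$, the controller recovers $c_iA^lX$ for all $l<n$. Let $P_J$ be the orthogonal projection onto the unobservable subspace of the sensors in $J$. The controller can compute $(I-P_J)e$, and it uses this in place of $H^{-1}(I-D_s)He$ in (11). The first equation of (12) is unchanged, and the second becomes
$$
e^+=A^NP_Je .
$$
By Step 4 and Lemma 2, it remains to show that $E\|A^NP_J\|^2\to0$ as $N\to\infty$.

Fix a set $J_0$ with $P_{J_0}\ne0$. Let $(\lambda,\phi)$ be an eigenpair of largest modulus of $A$ restricted to the range of $P_{J_0}$. Then $\|A^NP_{J_0}\|^{1/N}\to|\lambda|$. If $|\lambda|<1$, the contribution of $J_0$ tends to zero.

Suppose that $|\lambda|\ge1$. No sensor with $c_i\phi\ne0$ belongs to $J_0$. So on the event $J=J_0$, there is a set of at most $pn$ phases outside of which no message of such a sensor is delivered. A union bound over these sets, together with (9) and the independence of the phases, gives
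$$
\limsup_{N\to\infty}\frac1N\log\operatorname{Prob}\{J=J_0\}\le-r\,E\,w(U,\phi)+\frac{rpn}{K}\log\frac1{\alpha_1}.
$$
By (14), we can fix $K$ so large that the right side is less than $-2\log|\lambda|$ for every such $J_0$. All contributions then tend to zero as $N\to\infty$. ∎

The condition is explicit if sensor 1 alone observes the plant, as in the SISO case. Replacing every nonempty $U$ by $\{1\}$ then preserves (14) and (15). Let $t:=\operatorname{Prob}\{U=\{1\}\}$ and $f_0:=2\log\rho(A)/\log(1/\alpha_1)$. Condition (14) reads $rt>f_0$. The expectation in (15) equals $d$ for $d<S$ and $S-t$ for $d\ge S$. Eliminating $t$ gives
$$
r>\max\Big\{f_0,\ g_1,\ \frac{f_0+g_1+\dots+g_n}{S}\Big\}.\tag{18}
$$
In this case an unrestricted controller replaces the sensing loads by the largest of them, and it leaves the actuation loads unchanged.

### 4.3 Remote control with an unrestricted protocol

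Finally, we remove the limits on memory, linearity and message size. The controller selects the node, and forms its messages, by any rule based on the messages and acknowledgements it has received. A sensor message is any function of that sensor's measurements and of the controller's information. An actuator input is any function of time and of the messages that this actuator has received, together with their arrival times.

The next result is the counterpart, for coupled nodes with different loss probabilities, of the conditions in [7, 8].

**Proposition 1.** In this configuration, the plant (4) can be stochastically stabilized if and only if $r>\max_\nu f_\nu$.

*Proof.* Sufficiency follows from the construction in Theorem 1 with $S=2n$. The controller runs the protocol and includes $q_k$ in its messages.

For necessity, generate the losses from i.i.d. variables $\omega_k$, uniform on $[0,1]$. A message is lost when $\omega_k$ is below the loss probability of the selected node. Fix a positive load $f_\nu$, and let $T$ be a multiple of the period of the channel. Consider the event that $\omega_k<a_\nu$ at all available $k<T$. It has probability $a_\nu^{rT}$. We compare two runs with the same $\omega$, started from $0$ and from a suitable $x_0$.

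If $\nu$ belongs to sensor $i$, choose $x_0\in\mathcal N_{i-1}$ with $|A^kx_0|\ge\kappa|\lambda_\nu|^k$ for some $\kappa>0$. On the event, nothing arrives from sensors $i,\dots,p$. By induction, both runs have the same selections and the same inputs.

If $\nu$ belongs to actuator $j$, choose $x_0$ so that the distance of $A^kx_0$ from $\mathcal R_{j-1}$ is at least $\kappa|\lambda_\nu|^k$. On the event, actuators $j,\dots,m$ receive nothing and apply the same inputs in both runs. The other actuators act only within $\mathcal R_{j-1}$.

In either case, on the event, the two states at time $T$ differ by at least $\kappa|\lambda_\nu|^T$. Stability requires $a_\nu^{rT}|\lambda_\nu|^{2T}\to0$, that is, $f_\nu<r$. ∎

Hence, whenever stabilization is possible in this general class, it is possible with scalar messages, periodic jump linear components, and $S_{\min}$ protocol states.

## 5 Numerical example

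We evaluate the bounds for two SISO plants. Plant I is the second-order example of [1], with poles $2$ and $1.1$. Plant II is any minimal plant of order ten whose poles all have modulus $1.2$. The sensor and the actuator share a channel with $r=1$ and a common loss probability. The table lists the critical loss probabilities given by (13) and (18).

| Plant and controller | $S=1$ | $S=2$ | $S=4$ | $S=8$ | $S=16$ | $S=32$ |
|---|---|---|---|---|---|---|
| I, jump linear | 0.0427 | 0.207 | 0.250 | 0.250 | 0.250 | 0.250 |
| I, unrestricted | 0.0517 | 0.227 | 0.250 | 0.250 | 0.250 | 0.250 |
| II, jump linear | 0.00068 | 0.0261 | 0.162 | 0.402 | 0.634 | 0.694 |
| II, unrestricted | 0.0181 | 0.135 | 0.367 | 0.606 | 0.694 | 0.694 |

The first entry agrees with the value in [1] for a link used at every second step. One bit of protocol memory raises it almost fivefold, whereas removing all restrictions on the controller raises it by about one fifth. For Plant II, five bits raise the critical probability by three orders of magnitude. By Proposition 1, the last column cannot be improved by any scheme of Section 4.3.

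## 6 Conclusion

We have determined the exact tradeoff among the transmission rate, the loss probabilities and the number of protocol states for stabilization by jump linear schemes with scalar messages. The bound given by the product of the unstable poles is the one-state case of this tradeoff. With at most two states per unstable pole, linear schemes match arbitrary coding under arbitrary controller-run protocols.

Our results concern stability only. Near the critical rate the construction uses long frames, and we make no claim about its $H^\infty$ performance. The best performance for a given $S$ remains open, as does the extension of Theorem 2 to unequal actuator loss probabilities.

## Appendix

We prove Lemma 1. Determinants of Riccati recursions are a known tool for a single input without protocol memory; see, e.g., [14]. Two further arguments are needed here. One eliminates the state $\eta$, and the other gives a lower bound common to all protocol states. In this appendix, a prime denotes transposition.

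For a positive-definite $\Pi\in\mathbb R^{d\times d}$, a vector $b\ne0$ and $a\in(0,1]$, define
$$
R_{b,a}(\Pi):=\Pi-(1-a)\frac{\Pi bb'\Pi}{b'\Pi b}.
$$
Equivalently,
$$
y'R_{b,a}(\Pi)y=a\,y'\Pi y+(1-a)\min_{v\in\mathbb R}(y+vb)'\Pi(y+vb).\tag{19}
$$

**Lemma 4.** Let $\Pi>0$, and let $(b_q,a_q)$ be a finite nonempty family of such pairs. There is $\hat\Pi>0$ such that $\hat\Pi\le R_{b_q,a_q}(\Pi)\le\Pi$ for every $q$, and
$$
\det\hat\Pi=\max\Big\{\prod_qa_q,\ \big(\min_qa_q\big)^d\Big\}\det\Pi .
$$

*Proof.* By (19), each map $R_{b,a}$ is monotone and satisfies $a\Pi\le R_{b,a}(\Pi)\le\Pi$. The formula for a rank-one update gives $\det R_{b,a}(\Pi)=a\det\Pi$.

Apply all the maps to $\Pi$, one after another. The argument of the $q$th map is at most $\Pi$, and the later maps do not increase its value. Hence the result is at most $R_{b_q,a_q}(\Pi)$ for every $q$. Its determinant is $(\prod_qa_q)\det\Pi$.

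The matrix $(\min_qa_q)\Pi$ is another common lower bound. Take the one with the larger determinant. ∎

*Proof of Lemma 1.* Fix $T$, and denote the state matrix in (2) by $\mathcal A_{k,q,\theta}$. Define $V_{T,q}(z):=|\bar x|^2$ and, backward in time,
$$
V_{k,q}(z):=a_{k,q}V_{k+1,\delta_k(q,0)}(\mathcal A_{k,q,0}z)+(1-a_{k,q})\min_vV_{k+1,\delta_k(q,1)}(\mathcal A_{k,q,1}z+vh_{k,q}).
$$
These are positive-semidefinite quadratic forms. For every admissible input, $E\,V_{k,q_k}(z_k)$ is nondecreasing in $k$. Therefore
$$
V_{0,1}(z_0)\le E|\bar x_T|^2.\tag{20}
$$

We construct matrices $\Pi_k>0$, starting from $\Pi_T=I$, such that
$$
V_{k,q}(\bar x,0)\ge\bar x'\Pi_k\bar x\qquad\text{for all }q\text{ and }\bar x.\tag{21}
$$
Suppose that this holds at time $k+1$. Put $y:=\bar A\bar x$, and note that $\mathcal A_{k,q,\theta}(\bar x,0)=(y,0)$ for both values of $\theta$. For $q\notin\Gamma_k$, we immediately have $V_{k,q}(\bar x,0)\ge y'\Pi_{k+1}y$.

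For $q\in\Gamma_k$, write $V:=V_{k+1,\delta_k(q,1)}$ and $h:=h_{k,q}$. Choose $b_q\in\mathbb R^d$ to minimize $V(h-(b_q,0))$. A minimizer exists because $V$ is a positive-semidefinite quadratic form. The vector $h-(b_q,0)$ is then orthogonal to $\mathbb R^d\times\{0\}$ with respect to $V$. Hence, for all $v$,
$$
V\big((y,0)+vh\big)=V(y+vb_q,0)+v^2V\big(h-(b_q,0)\big)\ge(y+vb_q)'\Pi_{k+1}(y+vb_q).
$$
If $b_q=0$, replace it by any nonzero vector, which can only lower the minimum of the right side over $v$. By (19),
$$
V_{k,q}(\bar x,0)\ge y'R_{b_q,a_{k,q}}(\Pi_{k+1})\,y .
$$

Let $\hat\Pi$ be given by Lemma 4 for $\Pi_{k+1}$ and the pairs with $q\in\Gamma_k$. If $\Gamma_k$ is empty, let $\hat\Pi:=\Pi_{k+1}$. Then $\Pi_k:=\bar A'\hat\Pi\bar A$ satisfies (21). Denoting the $k$th summand in (3) by $\gamma_k$, we obtain
$$
\log\det\Pi_0=2T\log|\det\bar A|-\sum_{k<T}\gamma_k.\tag{22}
$$

Now let $\bar x_0$ range over the $d$ unit vectors, each with the input provided by the hypothesis. By (20) and (21), $\operatorname{tr}\Pi_0\to0$ as $T\to\infty$. Hence $\det\Pi_0<1$ for all large $T$, and (22) gives (3). ∎

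Finally, we verify the claim in Section 4.1 about one actuator without a decoder. Let $\bar x$ be the class of $x$ in the quotient carrying the eigenvalues of modulus larger than one. There is no state $\eta$, and for every $q\in\Gamma_k$ we may take $b_q$ to be the class of the plant's input vector. The maps $R_{b_q,a_{k,q}}$ then coincide, so a single application gives the common lower bound. Thus (22) holds with $\gamma_k\le\log(1/\beta_1)$ at available instants and $\gamma_k=0$ otherwise. This gives $\beta_1^rM^2<1$ for every $S$.
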